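# NEARLY OPTIMAL SEQUENTIAL SEARCH WITH A LOG-CONCAVE PRIOR

Claude

*Autonomous unpublished manuscript*

Objects are hidden in $m$ boxes according to an unknown probability vector $\pi$, and one of them is to be found at the least expected cost. The number of objects is assumed to have a log-concave generating function, as it does when it is constant or positive Poisson. Suppose that the prior of $\pi$ is log-concave, or a mixture of a bounded number of log-concave distributions, and that its posteriors can be sampled. We show that a strategy within a factor $1+\varepsilon$ of the optimum can then be found in randomized polynomial time, for arbitrary costs and detection probabilities. The degree of the polynomial is at most a power of $1/\varepsilon$, and under the randomized exponential time hypothesis some such power is necessary. For unrestricted priors no factor below 4 is attainable unless P = NP. For a single log-concave prior, the "most inviting" strategy is within a factor 3 of the optimum.

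**1. Introduction.** A number $N\ge1$ of objects are placed in boxes $1,\dots,m$. A probability vector $\pi$ is drawn from a prior $F$, independently of $N$, and each object then goes independently to box $i$ with probability $\pi_i$. We assume $P(\pi_i>0)>0$ for all $i$. A search of box $i$ costs $c_i>0$ and detects each object in it independently with probability $\alpha_i\in(0,1)$. The process ends at the first detection.

A strategy is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of boxes. Its expected cost is $C(\sigma)$, and the minimal expected cost, which is attained (see [1]), is $C^*$. A strategy is *most inviting* if it always maximizes the current probability of detection per unit cost.

This Bayesian model is due to Assaf and Zamir [1]. For known $\pi$, the most-inviting strategy is optimal when $N=1$ (Blackwell [4]), when $N$ is positive Poisson (Smith and Kimeldorf [19]), and when time is continuous [2]. For unknown $\pi$ and constant $N$, it is shown in [1] to be optimal if $N=1$ or $m=2$. That paper also shows that a little uncertainty about $\pi$ can change the optimal strategy completely. It leaves open how to search three or more boxes for one of several objects, even under a Dirichlet prior.

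Approximate solutions have been studied under other names. With perfect detection and arbitrary dependence between the boxes, the problem is *min-sum set cover*. There the greedy rule is within a factor 4 of the optimum, and a better factor is NP-hard to achieve (Feige, Lovász and Tetali [7]; see also [20]). Ghuge, Moondra and Singh [8] obtain the factor 2 under negative correlation. With perfect detection and known $\pi$, the search order read backwards is a single-machine schedule, and Megow and Verschae [15] obtain the factor $1+\varepsilon$. We know of no earlier result of the latter kind for unknown $\pi$.

We obtain one for a class of priors which is preserved by unsuccessful searches. Call a distribution of $\pi$ *log-concave* if it is a point mass or has a log-concave density on an affine subspace. Such a prior may have any dimension and may correlate the boxes positively or negatively. We allow mixtures of $L$ log-concave distributions, and we assume that $g(x)=Ex^N$ is log-concave on $(0,1]$. All the examples of [1] are of this kind, with $L\le3$.

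In Section 2 we show, under these assumptions, that samples from the posteriors suffice to find a strategy of cost at most $(1+\varepsilon)C^*$. The time required is polynomial, of degree $(L/\varepsilon)^{O(1)}$ (Theorem 1). For $L=1$ we also show that the most-inviting strategy costs at most $3C^*$ (Theorem 2). The examples of Section 3 show, under standard complexity assumptions, that the prior cannot be left unrestricted and that the degree must grow as a power of $1/\varepsilon$ (Theorem 3).

The problem becomes convex if fractional searches are allowed, and the main step is to return to whole searches (Lemma 2). We round at random and then add a few very inviting searches. For a log-concave prior this increases the probability of failure only by a factor close to 1, even when that probability is exponentially small in $1/\varepsilon$.

Several tools are borrowed. The division into long phases with random endpoints is adapted from Sitters [18]. Enumerating expensive items and rounding the others is familiar from submodular knapsack problems [12]. The change of measure in Lemma 2 is in the spirit of [14], and the geometric input is Ball's extension [3] of Busemann's theorem.

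**2. Results for log-concave priors.** Throughout this section $g$ is log-concave on $(0,1]$ and $F$ is a mixture of $L$ log-concave distributions. Since $g'/g$ is nonincreasing and $gg''\le(g')^2$, both $g'$ and $g''$ are bounded. Put $\beta_i=1-\alpha_i$ and $G(z)=Eg(\pi\cdot z)$. The function $G$ is convex on $[0,1]^m$, and its subscripts denote partial derivatives.

A *history* is a vector $k$ of nonnegative integers which counts the unsuccessful searches of each box. These searches all fail with probability

$$Q(k)=G(\beta^k),\qquad \beta^k=(\beta_1^{k_1},\dots,\beta_m^{k_m}).\tag{1}$$

If $X_i$ is the number of objects in box $i$, then $Q(k)=E\prod_i\beta_i^{k_iX_i}$. Hence both $Q(k)$ and $Q(k)-Q(k+e_i)$ are nonincreasing in $k$, where $e_i$ is the $i$th unit vector.

For a finite or infinite sequence $\sigma$, let $\sigma^d$ be the vector which counts its first $d$ searches, and set

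$$C_k(\sigma)=\sum_{d\ge1}c_{\sigma_d}Q(k+\sigma^{d-1}).\tag{2}$$

Thus $C=C_0$. For finite $\sigma$ we write $k+\sigma$ for the history reached at its end.

For $z\in(0,1]^m$ define a distribution $P^z$ of $\pi$ by

$$dP^z=\frac{g(\pi\cdot z)}{G(z)}\,dF.\tag{3}$$

The posterior after history $k$ is $P_k=P^{\beta^k}$. The corresponding expectations are $E^z$ and $E_k$.

A *round* consists of $\lceil1/\alpha_i\rceil$ searches of each box $i$. Let $B$ be its total cost. Since $N\ge1$, a round reduces $Q$ at least by half. Repeating rounds forever therefore gives $C_k\le2BQ(k)$.

REMARK 1. For computational statements the $c_i$ and $\alpha_i$ are rational, with total binary length $s$, and $L$ is given. Each of the following counts as one step: an arithmetic operation or comparison of real numbers, a uniform random number, an evaluation of $g$ or $g'$, and a draw from a posterior $P_k$. The prior is accessed only through these draws. A sampler with sufficiently small error in total variation serves equally well; for log-concave densities see [13]. A strategy is written as a finite list of instructions "search box $i$, $j$ times", followed by a finite list which is repeated forever.

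The first lemma says that a box which is unpromising on average is rarely very promising given $\pi$.

LEMMA 1. *Let $F$ be log-concave. Fix $z\in(0,1]^m$ and a box $i$, and put*

$$Y=\pi\cdot z,\qquad U=\alpha_iz_i\pi_i,\qquad W=U\frac{g'(Y)}{g(Y)},\qquad \mu=E^zW.$$

*Let $h=1-Eg(Y-U)/G(z)$, the current probability of detection in box $i$. Then*

$$\mu\le h/(1-h),\tag{4}$$

$$E^z(W-a)_+\le\mu^2/a\quad\text{for all }a>0,\tag{5}$$

$$GG_{ij}\le2G_iG_j\quad\text{at }z,\text{ for all }j.\tag{6}$$

PROOF. We use the following theorem of Ball ([3]; in this form, Theorem 3.1 of [5] with $p=1$). If $H$ is a nonnegative log-concave function on $\mathbb R^2$, then $x\mapsto1/\int_0^\infty H(ux)\,du$ is convex.

Extend $g$ by 0 to the left of 0 and by 1 to the right of 1. The extension is log-concave on $\mathbb R$ and convex on $(-\infty,1]$. Put $I(t)=Eg(Y-tU)$ for $t\ge0$. We claim that $1/I$ is convex, with $1/0=\infty$.

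By log-concavity of $F$, either $U=0$ almost surely, and the claim is trivial, or $U>0$ almost surely. In the second case let $Z$ be an independent standard normal variable and let $\varphi_j$ be the density of $Z/j$. The function

$$H_j(u,v)=E[\varphi_j(u-U)\,g(Y-v)]$$

is log-concave, because marginals of log-concave functions are log-concave [17]. As $j\to\infty$,

$$\int_0^\infty H_j(u,tu)\,du=E\big[g(Y-t(U+Z/j));\ U+Z/j>0\big]\longrightarrow I(t).$$

Ball's theorem, applied to the points $x=(1,t)$, proves the claim.

Since $I'(0)=-\mu I(0)$, the tangent to $1/I$ at 0 gives

$$I(t)/I(0)\le1/(1+t\mu).$$

The case $t=1$ is (4). By convexity and nonnegativity, $g(Y-tU)\ge g(Y)(1-tW)_+$. Hence

$$E^z(tW-1)_+=E^z(1-tW)_+-1+t\mu\le\frac1{1+t\mu}-1+t\mu\le t^2\mu^2,$$

and $t=1/a$ gives (5). Finally, $(1/I)''(0)\ge0$ says that $GG_{ii}\le2G_i^2$. This holds for every box, and $G_{ij}^2\le G_{ii}G_{jj}$ because $G$ is convex. This proves (6). $\square$

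We now introduce fractional searches. For a real vector $y\ge0$, let

$$\zeta_i(y)=\beta_i^{\lfloor y_i\rfloor}\big(1-\alpha_i(y_i-\lfloor y_i\rfloor)\big).$$

This is the linear interpolation of $1,\beta_i,\beta_i^2,\dots$, and it is convex in $y_i$. Fix a history $k$ and put

$$f_\pi(y)=\frac{g(\pi\cdot\zeta(k+y))}{g(\pi\cdot\beta^k)},\qquad f(y)=E_kf_\pi(y).$$

These functions are convex and nonincreasing, with values in $(0,1]$. For integer $y$ we have $f(y)=Q(k+y)/Q(k)$.

Given $0<\gamma\le1/10$ and an integer $R\ge2$, set

$$\eta=2^{-R},\qquad\Lambda=\frac R\gamma,\qquad A=\frac{32L^2\Lambda^2}{\gamma^4},\qquad\delta=\frac{\gamma^2}{16A^2\Lambda},\qquad\rho=\frac{\eta\delta}{4m}.\tag{7}$$

The important feature is that $1/\delta$ is polynomial in $\log(1/\eta)$ and does not depend on $m$.

LEMMA 2. *Let $\hat f$ take values in $[0,1]$ and satisfy $|\hat f-f|\le\rho$. Let $T>0$ and $y\ge0$ be such that $c\cdot y\le T$, and such that $c_i\le\delta T$ whenever $y_i$ is not an integer. Put $a_i=\lfloor y_i+u_i\rfloor$, with $u_i$ independent and uniform on $[0,1)$. With $O(m^2)$ evaluations of $\hat f$ one can find an integer vector $b\ge a$ such that, with probability at least $1-2\gamma$,*

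$$c\cdot a\le(1+\gamma)T,\qquad c\cdot(b-a)\le2\gamma T,\qquad f(b)\le\frac{\max\{\eta,f(y)\}}{1-5\gamma}.\tag{8}$$

PROOF. Let $J$ be the set of noninteger coordinates of $y$. For $i\in J$ put

$$p_i=y_i-\lfloor y_i\rfloor,\qquad\xi_i=a_i-\lfloor y_i\rfloor,\qquad\omega_i=c_i/T+\delta/m.$$

The $\xi_i$ are independent Bernoulli variables with means $p_i$. Also $\omega_i\le2\delta$ and $\sum_Jp_i\omega_i\le2$. The variance of $c\cdot a$ is at most $\delta T^2$, so the first inequality of (8) fails with probability at most $\delta/\gamma^2\le\gamma$.

*Construction of $b$.* Start with $b=a$. As long as $\hat f(b)>\eta$ and some $i\in J$ satisfies

$$b_i=\lfloor y_i\rfloor,\qquad\hat f(b+e_i)\le(1-\Lambda\omega_i)\hat f(b),$$

add $e_i$ to $b$. Just before the last addition we have $\eta<\hat f(b)\le\exp(-\Lambda\sum\omega_i)$, where the sum runs over the earlier additions. That sum is therefore at most $\gamma$. So $c\cdot(b-a)\le(\gamma+\delta)T$, which gives the second inequality of (8).

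*A bound for most values of $\pi$.* Put $w_i=\alpha_i\beta_i^{k_i+\lfloor y_i\rfloor}\pi_i$ and

$$M(\pi,\xi)=\max_{t\ge0}\sum_{i\in J:\ w_i>t\omega_i}A\omega_i(p_i-\xi_i).$$

For fixed $\pi$, these are partial sums of independent centered variables, taken in decreasing order of $w_i/\omega_i$. For $x\ge0$ we have $Ee^{x(p_i-\xi_i)}\le e^{p_ix^2/2}$, and $\sum p_i(A\omega_i)^2\le4A^2\delta$. Doob's inequality for the exponential submartingale gives, for each $\pi$,

$$P(M>\gamma)\le\exp\big(-\gamma^2/(8A^2\delta)\big)=e^{-2\Lambda}\le\gamma^2\eta.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma$ the vector $\xi$ satisfies

$$P_k\{\pi:M(\pi,\xi)>\gamma\}\le\gamma\eta.\tag{9}$$

Fix such a $\xi$ and the resulting $b$. It remains to prove the third inequality of (8).

This is immediate if $f(b)\le\eta+\rho$, so suppose that $f(b)>\eta+\rho$. The density of $P_{k+b}$ with respect to $P_k$ is $f_\pi(b)/f(b)\le1/\eta$. Thus (9) gives

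$$P_{k+b}(M>\gamma)\le\gamma.\tag{10}$$

Also $\hat f(b)>\eta$, so the construction stopped because no box qualified. Let $J_0=\{i\in J:b_i=\lfloor y_i\rfloor\}$. For $i\in J_0$ we have $f(b)-f(b+e_i)\le\Lambda\omega_i(f(b)+\rho)+2\rho$. Since $\rho/f(b)\le\omega_i/4$, it follows that

$$h_i:=1-f(b+e_i)/f(b)\le2\Lambda\omega_i\qquad(i\in J_0).\tag{11}$$

*Comparison of $b$ with $y$.* Put $Y=\pi\cdot\beta^{k+b}$, $\theta=g'(Y)/g(Y)$ and $\chi_i=b_i-\lfloor y_i\rfloor$. Then $\pi\cdot\zeta(k+y)=Y-\sum_Jw_i(p_i-\chi_i)$. By convexity of $g$,

$$f_\pi(y)/f_\pi(b)\ge1-\sum_J\theta w_i(p_i-\chi_i).$$

Split each coefficient as

$$\theta w_i=A\omega_i\int_0^1\mathbf 1\{\theta w_i>tA\omega_i\}\,dt+(\theta w_i-A\omega_i)_+.$$

We have $\chi_i\ge\xi_i$ on $J$, and $\chi_i=1$ on $J\setminus J_0$. Therefore

$$f_\pi(y)/f_\pi(b)\ge1-M-M',\qquad M'=\sum_{J_0}p_i(\theta w_i-A\omega_i)_+.\tag{12}$$

For $i\in J_0$, the variable $\theta w_i$ is the $W$ of Lemma 1 at $z=\beta^{k+b}$. The distribution $P_{k+b}$ is a mixture of the posteriors of the $L$ components of $F$, and $h_i$ is the same mixture of their detection probabilities. The components of weight below $\gamma/L$ have total weight at most $\gamma$.

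In any other component, (11) bounds the detection probability in box $i\in J_0$ by $2L\Lambda\omega_i/\gamma\le1/2$. By (4), the mean of $\theta w_i$ in that component is at most $4L\Lambda\omega_i/\gamma$. By (5), the mean of $M'$ there is at most

$$\sum_{J_0}p_i\frac{(4L\Lambda\omega_i/\gamma)^2}{A\omega_i}\le\frac{32L^2\Lambda^2}{\gamma^2A}=\gamma^2.$$

Hence $P_{k+b}(M'>\gamma)\le2\gamma$. Together with (10) and (12), this gives

$$\frac{f(y)}{f(b)}=E_{k+b}\frac{f_\pi(y)}{f_\pi(b)}\ge(1-3\gamma)(1-2\gamma)\ge1-5\gamma.\qquad\square$$

We next consider the task of reducing the probability of failure by a given factor. Let

$$V(k,\eta)=\min\{C_k(\sigma):\ \sigma\text{ finite},\ Q(k+\sigma)\le\eta Q(k)\}.$$

We may end $\sigma$ as soon as it meets the constraint. Its total cost is then at most $C_k(\sigma)/(\eta Q(k))$, so the minimum is attained.

LEMMA 3. *Let $1/\varepsilon\ge100$ and $R$ be integers with $2\le R\le2/\varepsilon$. Let $\eta=2^{-R}$ and $0<p<1/2$. Given $k$ and $\beta^k$, in $s^{(L/\varepsilon)^{O(1)}}p^{-O(1)}$ steps one can find a finite sequence $\sigma$ which, with probability at least $1-p$, satisfies*

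$$Q(k+\sigma)\le2\eta Q(k),\qquad C_k(\sigma)\le(1+6\varepsilon)V(k,\eta).\tag{13}$$

PROOF. Put $D=3/\varepsilon^2$ and $\gamma=\varepsilon/(3D)$, and use the parameters (7).

*Estimation of $f$.* Let $\hat f$ be the average of $f_\pi$ over independent draws from $P_k$. It is convex, and its values and subgradients can be computed. For $0<u<1$, the inequality $f_\pi(y)>u$ is equivalent to

$$\pi\cdot\zeta(k+y)-g^{-1}\big(ug(\pi\cdot\beta^k)\big)>0.$$

As $y$ varies, the left side stays in a space of functions of $(\pi,u)$ of dimension at most $m+1$. The subgraphs of the functions $\pi\mapsto f_\pi(y)$ thus have Vapnik–Chervonenkis dimension at most $m+1$. For such a class of $[0,1]$-valued functions, $O(\rho^{-2}(m\log(1/\rho)+\log(1/p)))$ draws give $\sup|\hat f-f|\le\rho$ with probability at least $1-p/2$ [10]. Assume that this event occurs.

*A short description of an optimal sequence.* Let $\sigma^*$ attain $V(k,\eta)$. Write $v=V(k,\eta)/Q(k)$ and let $T^*$ be the total cost of $\sigma^*$. Then

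$$c_{\min}\le v\le2B,\qquad v\le T^*\le v/\eta.$$

Let $T_0$ be the number of the form $2^j\varepsilon c_{\min}$ in $(\varepsilon v/2,\varepsilon v]$, and put $T_t=(1+\varepsilon)^tT_0$. Let $d$ be the first index with $T_d\ge T^*$. Since $T^*/T_0\le2/(\varepsilon\eta)\le2^{3/\varepsilon}$, we have $1\le d\le D$.

Let $x(u)$ count the searches in the longest initial segment of $\sigma^*$ of total cost at most $u$, and put $x^t=x(T_t)$. Then

$$v=\int_0^{T^*}f(x(u))\,du\ge\sum_{t=1}^{d-1}(T_t-T_{t-1})f(x^t).\tag{14}$$

For $1\le t\le d$ let $q_t$ be the least number of the form $\eta(1+\varepsilon)^j$, $j=0,1,\dots$, with $q_t\ge f(x^t)$. Then $q_d=\eta$. For $t<d$ we have $f(x^t)>\eta$, and hence $q_t\le(1+\varepsilon)f(x^t)$.

The *description* of $\sigma^*$ consists of $T_0$, $d$, the $q_t$, and those $x_i^t$ for which $c_i>\delta T_t$. For each $t$ these last integers sum to at most $1/\delta$. So there are at most $O(s)\,2^{\varepsilon^{-O(1)}}(m+1)^{D/\delta}$ possible descriptions, all with $q_d=\eta$. We carry out the following step for each of them.

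*Convex minimization and rounding.* Consider the polytope of real vectors $y^1,\dots,y^d$ with

$$0\le y^1\le\dots\le y^d,\qquad c\cdot y^t\le T_t,\qquad y_i^t=x_i^t\ \text{ if }c_i>\delta T_t.$$

If it is nonempty, minimize $\max_t(\hat f(y^t)-q_t)$ over it to within $\rho$. The objective is convex and takes values in $[-2,1]$. The ellipsoid method does this with a number of evaluations and operations polynomial in $\log(1/\rho)$ and the binary length of the constraints [9], [16].

Apply Lemma 2 to each $y^t$ with $T=T_t$, using the same $u_1,\dots,u_m$ for all $t$. This gives vectors $a^1\le\dots\le a^d$ and $b^t\ge a^t$. Put

$$\bar b^t=a^t+\sum_{j\le t}(b^j-a^j).$$

These vectors are nondecreasing in $t$, and $\bar b^t\ge b^t$. Accept the outcome if

$$c\cdot\bar b^t\le T_{t+1},\qquad\hat f(\bar b^t)\le(1+\varepsilon)q_t-\rho\qquad(1\le t\le d).\tag{15}$$

Make $\lceil\log_2(2/p)\rceil$ independent attempts at the rounding.

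For the true description, $(x^t)$ is feasible, so the computed solution has $f(y^t)\le q_t+3\rho$. With probability at least $1-2\gamma D\ge1/2$, (8) holds for all $t$. In that case $c\cdot\bar b^t\le(1+3\gamma D)T_t=T_{t+1}$. Since $\rho\le\gamma q_t$, we also have

$$f(\bar b^t)\le(q_t+3\rho)/(1-5\gamma)\le(1+\varepsilon)q_t-2\rho.$$

Thus, except with probability $p/2$, an outcome is accepted for the true description.

*Choice of the sequence.* Any accepted outcome gives a sequence $\sigma$, with at most $md$ instructions, whose counts pass through $\bar b^1,\dots,\bar b^d$. By (15), $f(\bar b^t)\le(1+\varepsilon)q_t$. For $t=d$ this gives the first inequality of (13). Integrating over cost as in (14), we get

$$\frac{C_k(\sigma)}{Q(k)}\le T_2+(1+\varepsilon)\sum_{t=1}^{d-1}(T_{t+2}-T_{t+1})q_t.$$

Return an accepted outcome for which the right side is smallest. For the true description, (14) bounds it by $\varepsilon(1+\varepsilon)^2v+(1+\varepsilon)^4v\le(1+6\varepsilon)v$. $\square$

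The main theorem follows by applying Lemma 3 repeatedly, with randomly chosen reduction factors.

THEOREM 1. *Suppose that $g$ is log-concave and that the prior is a mixture of $L$ log-concave distributions. In the setting of Remark 1 there is a randomized algorithm which, given $0<\varepsilon\le1/2$, takes $s^{(L/\varepsilon)^{O(1)}}$ steps and with probability at least $2/3$ returns a strategy $\sigma$ such that*

$$C(\sigma)\le(1+\varepsilon)C^*.$$

PROOF. It suffices to obtain the factor $1+60\varepsilon$ when $r=1/\varepsilon\ge100$ is an integer. Let $K=\lceil\log_2(2B/(\varepsilon c_{\min}))\rceil$, which is $O(s+\log r)$. Start from the history $k^0=0$. For $j=0,\dots,K-1$, choose $R_j$ uniformly from $\{r+1,\dots,2r\}$, independently of the past. Append the sequence given by Lemma 3 for $k^j$, $\eta_j=2^{-R_j}$ and $p=1/(10K)$, and let $k^{j+1}$ be the resulting history. After these $K$ phases, repeat rounds forever.

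For the analysis, replace any phase which violates (13) by a sequence attaining $V(k^j,\eta_j)$. The modified process always satisfies (13), and it agrees with the actual one with probability at least $9/10$. Put $q_j=Q(k^j)$, so that

$$q_{j+1}\le2\eta_jq_j\le2^{-r}q_j.\tag{16}$$

The final rounds contribute at most $2B\,2^{-K}\le\varepsilon C^*$ to the cost.

Fix an optimal strategy. Let $\tau(u)$ be the total cost of its shortest initial segment whose probability of failure is at most $u$. The function $\tau$ is nonincreasing, and (2) gives $C^*=\int_0^1\tau(u)\,du$.

After the history $k^j$, perform the segment which corresponds to $u=\eta_jq_j$. At every stage the value of $Q$ is at most $q_j$, and at most its value at the same stage of the optimal strategy. The segment is therefore admissible for $V(k^j,\eta_j)$, and

$$\begin{aligned}V(k^j,\eta_j)&\le\int_0^{q_j}\tau(\max\{u,\eta_jq_j\})\,du\\&\le\int_{2\eta_jq_j}^{q_j}\tau+2\eta_jq_j\,\tau(\eta_jq_j)\ \le\ \int_{q_{j+1}}^{q_j}\tau+4\int_{\eta_jq_j/2}^{\eta_jq_j}\tau.\end{aligned}$$

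The first terms on the right sum to at most $C^*$. Given the past, the last term has expectation $4\varepsilon\int_{I_j}\tau$, where $I_j=(2^{-2r-1}q_j,\,2^{-r-1}q_j]$. By (16) these intervals are disjoint. Hence the modified strategy satisfies

$$E\,C(\sigma)\le(1+6\varepsilon)(1+4\varepsilon)C^*+\varepsilon C^*\le(1+12\varepsilon)C^*.$$

Since $C(\sigma)\ge C^*$ always, Markov's inequality gives $C(\sigma)\le(1+60\varepsilon)C^*$ with probability at least $4/5$. For the actual strategy the probability is at least $7/10$. $\square$

Lemma 1 also limits the loss incurred by the most-inviting strategy. The proof is a quantitative form of the interchange argument in [1].

THEOREM 2. *If $g$ and the prior are log-concave, then every most-inviting strategy has expected cost at most $3C^*$.*

PROOF. Let $V(k)$ be the infimum of $C_k$ over infinite sequences. We show that if box $i$ is most inviting at $k$, then

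$$V(k)-V(k+e_i)\ge c_iQ(k)/3.\tag{17}$$

Summing (17) along a most-inviting strategy proves the theorem.

A sequence $\sigma$ with $C_k(\sigma)<\infty$ must search box $i$. Let its first such search be number $t+1$, and let $\sigma'$ be $\sigma$ with that search deleted. Let $h_j$ be the probability of detection in box $j$ after history $k$. For $0\le d\le t$ put

$$q_d=\frac{Q(k+\sigma^d)}{Q(k)},\qquad q_d'=\frac{Q(k+\sigma^d+e_i)}{Q(k)}.$$

By (6), the mixed second derivatives of $1/G$ are nonnegative. Thus $1/q_d'-1/q_d\ge h_i/(1-h_i)$, which implies $q_d-q_d'\ge h_iq_d^2$. Also $q_{d-1}-q_d\le h_{\sigma_d}\le c_{\sigma_d}h_i/c_i$, because $i$ is most inviting. Consequently

$$\begin{aligned}\frac{C_k(\sigma)-C_{k+e_i}(\sigma')}{Q(k)}&=\sum_{d=1}^tc_{\sigma_d}(q_{d-1}-q_{d-1}')+c_iq_t\\&\ge c_i\Big(\sum_{d=1}^t(q_{d-1}-q_d)q_{d-1}^2+q_t\Big)\ge c_i\Big(\int_{q_t}^1u^2\,du+q_t\Big)\ge\frac{c_i}3.\end{aligned}$$

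Taking the infimum over $\sigma$ gives (17). $\square$

REMARK 2. Suppose that $GG_{ij}\le G_iG_j$ for all $i\ne j$. Using $-\log G$ in place of $1/G$, we get $q_d-q_d'\ge h_iq_d$, and the factor becomes 2. This is the factor obtained under negative correlation in [8].

**3. Examples.** The first example lists models to which the theorems apply. The other two give lower bounds. In both of these $N$ is constant, $c_i=1$ and $\alpha_i=1/2$ for all $i$, so the difficulty comes from the prior alone.

EXAMPLE 1. The functions $x^n$ and $(e^{\lambda x}-1)/(e^\lambda-1)$ are log-concave, so $N$ may be constant or positive Poisson. Log-concave priors include the uniform distribution on a convex part of the simplex, a normal distribution truncated to such a part, and a Dirichlet distribution with all parameters $\nu_i\ge1$. They remain log-concave after updating by multinomial data. The three examples of [1] use a three-point prior, a mixture of a point mass and a uniform prior, and a Dirichlet prior with parameters above 1. Theorem 1 applies to them with $L=3$, 2 and 1, and also to such priors on any number of boxes.

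Assaf and Zamir single out the Dirichlet prior with positive Poisson $N$. Here $G$ is a positive multiple of $\tilde G-1$, where $\tilde G(z)=Ee^{\lambda\pi\cdot z}$. Suppose that all $\nu_i\ge1$. The density proportional to $\prod\pi_i^{\nu_i-1}e^{\lambda z_i\pi_i}$ is that of independent log-concave variables conditioned on their sum, and such variables are negatively correlated [11]. So $\tilde G$ satisfies the condition of Remark 2, and then so does $G$. The most-inviting strategy therefore costs at most $2C^*$ in this model.

EXAMPLE 2. Take a family of nonempty sets which covers the boxes. Choose a member uniformly at random, let $\pi$ be uniform on it, and let $N=m^2$. The *value* of an ordering of the boxes is the expected position of the first box which belongs to the chosen set. Minimizing this value is the min-sum set cover problem.

Any strategy costs at least the value of the order in which it first visits the boxes. Conversely, repeat a given ordering cyclically. The first search in the chosen set fails with probability at most $(1-1/(2m))^{m^2}\le e^{-m/2}$, and any $m$ consecutive searches form a round. So the cost exceeds the value by at most $2me^{-m/2}$.

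A small instance of the same construction concerns the question about equal costs raised in [1]. Choose the sets $\{1,2\},\{1,3\},\{2\},\{3\}$ with probabilities $0.3,0.3,0.2,0.2$, and let $N$ be large. The most-inviting strategy begins with box 1, and so costs at least $1+0.4+0.2=1.6$. The cost of the cyclic order $2,3,1$ tends to $1.5$. Thus equal costs do not make the most-inviting strategy optimal.

EXAMPLE 3. We encode the search for a clique in a log-concave prior. Let the vertices of a graph be divided into classes $V_1,\dots,V_\kappa$, every two of which are joined by at least one edge. We ask for a clique with one vertex in each class. Throughout, $\kappa$ exceeds a suitable absolute constant.

Put $r=\kappa(\kappa+1)/2$ and $\ell=r^2$. We form $\ell$ *slots*, each containing *items*. Slot $i\le\kappa$ contains the vertices of $V_i$. Each of the next $r-\kappa$ slots contains the edges between one pair of classes. Each remaining slot contains a dummy item. Add dummies to the last slot until the total number $m_0$ of items is divisible by $r$.

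Take one coordinate for each slot, and one for each pair $(u,i)$ in which $u$ is a vertex outside $V_i$. An item $x$ in slot $j$ receives a vector $v_x$ with entry $3\ell+j$ in coordinate $j$. Its other nonzero entries are as follows.

- A vertex $u$ has $+1$ in each of its $\kappa-1$ coordinates $(u,i)$.
- An edge joining $u\in V_i$ to $u'\in V_{i'}$ has $-1$ in the coordinates $(u,i')$ and $(u',i)$.

Thus $\|v_x\|_1\le5\ell$. Let $U$ have independent coordinates uniform on $[-1,1]$, and put $\tau=\ell^{-6}$. Each item $x$ has two boxes, $x$ and $x'$, with

$$\pi_x=\frac{2(1+\tau v_x\cdot U)}{3m_0},\qquad\pi_{x'}=\frac{1-2\tau v_x\cdot U}{3m_0}.$$

These numbers sum to 1, and each is at least $1/(6m_0)$. The prior is an affine image of a uniform distribution on a cube, so it is log-concave. Let $N=n=3m_0/r$.

The first search of an unprimed box $x$ reduces $\pi\cdot\beta^k$ by $(1+\tau v_x\cdot U)/(3m_0)$. Call such a search *fresh*. Any other search reduces it by at most $(1/2+5\tau\ell)/(3m_0)$. After $t\le\ell$ fresh searches whose vectors sum to $\theta$, the probability of failure is

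$$\Psi_t(\theta)=E\Big(1-\frac{t+\tau\theta\cdot U}{3m_0}\Big)^n.$$

Put $b=\tau/(3m_0-t)$, so that $\ell^{-13}\le(nb)^2\le3\ell^{-13}$. The odd moments of $\theta\cdot U$ vanish. For $\|\theta\|_1\le5\ell^2$ the binomial expansion therefore gives

$$\Psi_t(\theta)=\Big(1-\frac t{3m_0}\Big)^n\Big(1+\binom n2\frac{b^2\|\theta\|_2^2}3+O(\ell^{-18})\Big).\tag{18}$$

The coefficient $\binom n2b^2/3$ is at least $\ell^{-13}/12$. Hence an increase of $\|\theta\|_2^2$ by at least 1 increases $\Psi_t$. For $t=r$ the first factor is $(1-1/n)^n\ge1/4$, and the increase is at least $\Delta=\ell^{-13}/96$.

Let $a_t=t(\kappa-1)$ for $t\le\kappa$, and $a_t=2(r-t)_+$ for $t\ge\kappa$. Let $\theta_t$ be a vector whose nonzero entries are $3\ell+1,\dots,3\ell+t$ and $a_t$ ones, and put $q_t=\Psi_t(\theta_t)$. *We claim that any $t\le\ell$ searches fail with probability at least $q_t$, and that any $r$ searches fail with probability at least $q_r+\Delta$ unless they are the vertices and edges of a clique.* There are three cases.

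(i) Some search is not fresh. For every $U$, the value of $\pi\cdot\beta^k$ then exceeds $1-(t+\tau\theta_t\cdot U)/(3m_0)$ by at least $1/(12m_0)$. So the probability of failure is at least $q_t(1+1/(4r))$. This suffices, as $q_r\ge1/4$ by Jensen's inequality.

(ii) All searches are fresh, but they do not take one item from each of the slots $1,\dots,t$. If $n_j$ items come from slot $j$, the slot coordinates contribute $\sum n_j^2(3\ell+j)^2$ to $\|\theta\|_2^2$. This is a sum over $t$ distinct positions of the array $(2i-1)(3\ell+j)^2$, $i\ge1$, $j\le\ell$. The $t$ smallest entries are those with $i=1$ and $j\le t$, and every other entry exceeds them by at least $6\ell$. Since $a_t\le2r<6\ell$, we get $\|\theta\|_2^2\ge\|\theta_t\|_2^2+1$, and (18) applies.

(iii) The searches are fresh and take one item from each of the slots $1,\dots,t$. The entries of $\theta$ outside the slot coordinates lie in $\{0,1,-1\}$ and sum to $a_t$. If none equals $-1$, then $\Psi_t(\theta)=q_t$. Otherwise $\|\theta\|_2^2\ge\|\theta_t\|_2^2+2$. For $t=r$, no entry equals $-1$ exactly when every chosen edge joins two chosen vertices. This proves the claim.

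A search of a box which has been searched least often multiplies $\pi\cdot\beta^k$ by at most $1-1/(12m_0)$, and hence multiplies $Q$ by at most $e^{-1/(4r)}$. Using this rule from the start shows that $C^*\le4r+1$.

Now suppose that a clique exists. Search its items and then dummies, in the order of the slots, and afterwards use the rule just described. This attains $q_t$ for every $t\le\ell$, and $q_\ell\le e^{1-r}$. Thus

$$C^*\le\sum_{t=0}^\ell q_t+4re^{1-r}.$$

A strategy whose first $r$ searches do not exhibit a clique costs at least $\sum_{t=0}^\ell q_t+\Delta$. For large $\kappa$ we have $\Delta>4re^{1-r}+(4r+1)\ell^{-14}$. Since $\ell\le\kappa^4$, every strategy of cost at most $(1+\kappa^{-56})C^*$ begins by exhibiting a clique.

The posterior density of $U$ is proportional to a power of an affine function. It can be integrated exactly, by convolving moments, and sampled coordinate by coordinate to any accuracy in polynomial time. So the difficulty in this example is not one of access to the posterior.

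In the next theorem time is measured on a Turing machine, and $s$ includes the length of the explicitly given prior. The randomized exponential time hypothesis states that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$.

THEOREM 3. *Consider problems with equal costs, $\alpha_i=1/2$ for all $i$, and a nonrandom number of objects which is part of the input.*

(a) *Unless P = NP, no polynomial-time algorithm achieves a constant factor smaller than 4 for all finitely supported priors.*

(b) *Let the prior be an affine image of the uniform distribution on a cube. Suppose that a randomized algorithm finds a strategy of cost at most $(1+\varepsilon)C^*$ with probability at least $2/3$. Unless NP $\subseteq$ BPP, its running time is not polynomial in $s$ and $1/\varepsilon$. Under the randomized exponential time hypothesis, it is not $\phi(\varepsilon)s^{o(\varepsilon^{-1/56})}$ for any computable $\phi$.*

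PROOF. Approximating min-sum set cover within any constant factor below 4 is NP-hard [7]. The value of an ordering is at least 1, the additive error in Example 2 tends to 0, and instances with bounded $m$ can be solved directly. This gives (a).

The clique problem of Example 3 is NP-complete. An algorithm which solves it in time $\phi(\kappa)s^{o(\kappa)}$ yields a subexponential algorithm for 3-SAT, by a deterministic reduction ([6], Chapter 14). Example 3 has polynomial size, so (b) follows on taking $\varepsilon=\kappa^{-56}$. $\square$

**4. Concluding remarks.** Theorem 1 shows that, for the priors considered here, no fixed percentage of the optimal cost has to be given up for the sake of polynomial time. It does not provide a practical procedure. The degree obtained from (7) is of order $L^4\varepsilon^{-52}$, and we have not tried to bring this exponent closer to the one in Theorem 3.

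Log-concavity of the components of the prior enters the proof of Theorem 1 only through (4) and (5). The theorem therefore holds for any other components which satisfy these inequalities after every history. Our results do not cover Dirichlet priors with parameters below 1, or distributions of $N$ whose generating function is not log-concave, such as the geometric distribution.

We also do not know the best constant in Theorem 2. Its proof treats each search separately, and the worst cases for successive searches need not occur under the same prior.
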